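\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\title{Sublinear Feature Screening via Kernel Canonical Correlation Analysis: Optimal List Indexes and a Transition in the Ridge Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In genomics, the same $p$ predictors are often screened against many responses, and each screen takes time at least $p$. We ask whether an index, built once from the predictors, can make model-free screening sublinear. The task is to find every predictor whose kernel canonical correlation with the response, at ridge $\epsilon\to0$, is at least a fixed $\rho\in(0,1)$. We assume bounded kernels, $n\ge\epsilon^{-3}\log p$ observations, and a $p^{o(1)}$ bound on the largest nonlinear correlation eigenvalue of the predictors. If $\epsilon\log p\to\infty$, an index of size $p^{1+u}$ screens a response in time $p^{q+o(1)}$, where $q=(\sqrt{1-\rho^2}-\rho\sqrt u)_+^2$. For scalar variables and Gaussian kernels this exponent is optimal among list indexes, a class that contains locality-sensitive hashing and filtering. For the same variables, kernels and indexes, if $\epsilon\log p\to0$ and $\log(1/\epsilon)=o(\sqrt{\log p})$, the optimal exponent is
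\[
1-(1+o(1))\,\frac{\min(u,1)\log(1+\rho)}{\log\{1/(\epsilon\log p)\}}.
\]
In this setting, a list index of polynomial size can save a fixed power of $p$ if and only if $\epsilon\log p$ stays bounded away from zero.
\end{abstract}

\section{Introduction}

Many studies measure far more variables than subjects. In genomics, a panel of $p$ markers or transcripts is recorded on $n$ individuals and is then compared with one response after another: a trait, the expression of a gene, or a set of marker genes. Feature screening was introduced to make such problems computationally manageable. Fan and Lv (2008) ranked predictors by Pearson correlation and proved the sure screening property in linear models. Model-free versions use distance correlation (Li et al., 2012), the Hilbert--Schmidt independence criterion (Balasubramanian et al., 2013), or copula divergence (Cheng et al., 2026). Park et al.\ (2026) treat many responses together. Liu, Lee and Zhao (2016) proposed ranking by kernel canonical correlation analysis (KCCA), which searches for the most correlated transformations of a predictor and the response. Their theory lets the ridge parameter $\epsilon$ tend to zero and $p$ grow exponentially in a power of $n$.

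However, these methods examine every predictor for every response. For linear correlation this can be avoided by indexing the predictors in advance (Indyk and Motwani, 1998). Andoni et al.\ (2017) and Christiani (2017) determined the trade-off between space and time for hashing-based search, and Thanei et al.\ (2018) used related ideas to find interactions. Dubiner (2010) developed the theory of bucketing for a \emph{known} joint distribution on finite alphabets. Christiani and Pagh (2017) and Ahle and Knudsen (2020) obtained sharp results for set similarity. In all of these, the form of the dependence is specified before the index is built. In model-free screening it is unknown, and the number of essentially different forms can be exponential in $1/\epsilon$.

In this paper, we determine what this ignorance costs. We consider a fixed signal level $\rho$, bounded kernels, a ridge $\epsilon\to0$ with $n\ge\epsilon^{-3}\log p$, and predictors satisfying an eigenvalue condition. The conditional law of the response is arbitrary. There are three regimes.
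\begin{enumerate}
\item If $\epsilon\log p\to\infty$, KCCA screening attains the same exponents as a search for linear correlation. In particular, space $p^{1+o(1)}$ gives time $p^{1-\rho^2+o(1)}$ per response.
\item If $\epsilon$ is of order $1/\log p$, time $p^\eta$ is still attainable with polynomial space, for every $\eta>0$.
\item If $\epsilon\log p\to0$, then for scalar variables and Gaussian kernels every list index of polynomial size has cost $p^{1-o(1)}$, however large the sample. When also $\log(1/\epsilon)=o(\sqrt{\log p})$, we find the $o(1)$ term with its exact leading constant, and a rank-based index that attains it.
\end{enumerate}
The first two statements are obtained by reduction to known filters. The third is the main result, and we know of no earlier result of this kind for an unknown form of dependence. Its lower bound rests on a hypercontractive inequality for a \emph{mixture} of product laws, which is much stronger than what holds for any one component. Its upper bound rests on a lemma that locates a small dense block in any large table with uniform margins and substantial maximal correlation. Our lower bounds concern list indexes, defined in Section 2.2, and not arbitrary data structures.

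Section 2 describes the procedure and states its guarantees. Section 3 works through two examples, and Section 4 discusses limitations. Proofs are collected in the Appendix.

\section{Independence screening using an index}

\subsection{Some Preliminaries}

Let $X=(X_1,\dots,X_p)$ be the predictors and $Y$ the response. Unless stated otherwise, each $X_r$ and $Y$ may be multivariate. Let $k_r$ and $k_Y$ be kernels with reproducing kernel Hilbert spaces $\mathcal H_r$ and $\mathcal H_Y$. The regularized kernel canonical correlation (Bach and Jordan, 2002; Fukumizu et al., 2007) is
\begin{equation}\label{eq:rho}
\rho_r=\sup_{f\in\mathcal H_r,\ g\in\mathcal H_Y}
\frac{\Cov\{f(X_r),g(Y)\}}{\{\Var f(X_r)+\epsilon\|f\|^2\}^{1/2}\{\Var g(Y)+\epsilon\|g\|^2\}^{1/2}},
\end{equation}
the supremum being over nonzero functions. It is the norm of the regularized correlation operator used by Liu et al.\ (2016).

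Given $n$ independent copies of $(X,Y)$, write $\bX_r$ and $\bY$ for the data columns, and $\bX=(\bX_1,\dots,\bX_p)$. Let $G_r$ be the centered Gram matrix of $\bX_r$, put $H_r=G_r(G_r+n\epsilon I)^{-1}$, and define $H_Y$ likewise. The empirical version of \eqref{eq:rho} is
\[
\hat\rho_r=\|H_Y^{1/2}H_r^{1/2}\|.
\]
For kernels bounded by one, $0\preceq H_r\preceq I$ and $\tr H_r\le1/\epsilon$, and the same holds for $H_Y$.

All limits are taken as $p\to\infty$, with $n$ and $\epsilon$ depending on $p$. We write $[m]=\{1,\dots,m\}$ and
\[
\kappa=\frac1{\epsilon\log p}.
\]
An event has \emph{overwhelming probability} if its probability is $1-O(p^{-A})$ for every $A$, uniformly over the laws considered.

\subsection{An Indexing and Screening Procedure}

Fix $\rho\in(0,1)$ and let $\M_\rho=\{r:\rho_r\ge\rho\}$. Under a minimum signal condition at level $\rho$, this set contains all active predictors, that is, those on which the conditional law of $Y$ depends. Retaining $\M_\rho$ then gives the sure screening property.

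A \emph{list index} uses a random seed $\xi$, independent of the data, and works in two stages.
\begin{enumerate}
\item From $(\bX,\xi)$ it forms countably many lists $L_j\subseteq[p]$, and a directory $D$ of at most $b_p$ bits. Here $b_p=o(p)$ is a given sequence.
\item From $(\bY,D,\xi)$ it chooses a set $\mathcal J$ of lists to open. The candidates are $\mathcal C=\bigcup_{j\in\mathcal J}L_j$.
\end{enumerate}
Both stages may be arbitrary measurable maps. The \emph{size} and the \emph{cost} of the index are
\[
S=\E\sum_j|L_j|,\qquad T=\E\sum_{j\in\mathcal J}(1+|L_j|).
\]
Ordinary screening uses the single list $[p]$ and has cost $p+1$.

This definition extends the list-of-points model of Andoni et al.\ (2017), which covers locality-sensitive hashing and filtering. Our lists may depend on the whole design. The directory allows partitions learned from the data, provided that they have a short description, as in Andoni and Razenshteyn (2016). The indexes constructed below use no directory.

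\subsection{The learning algorithm}

\subsubsection{Lists from filters}

A \emph{filter} is a random pair of tests, one for a predictor column and one for the response column. A \emph{filter type} is a distribution of filters together with a width $w$. Given a type and a number of levels $J$, draw $w$ independent filters at each level. For $(t_1,\dots,t_J)\in[w]^J$, form the list of predictors that pass filter $t_l$ at level $l$ for all $l$. The response opens this list if it passes the same $J$ filters. This product construction follows Becker et al.\ (2016) and Christiani (2017). We repeat it independently $\lceil\log^2p\rceil$ times for each type in one of the following two families.

\subsubsection{Spectral filters}

These are used when $\kappa$ is bounded. The tuning constants are $\delta\in(0,\rho/3)$, integers $m,J\ge1$, and $\tau>0$. Put
\[
d=\lceil 1/(m\epsilon\delta^2)\rceil,\qquad \rho_0=(1-2\delta)(\rho-3\delta)/m,\qquad \sigma^2=2\log p/J.
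\]
Let the columns of $\Phi_r\in\R^{n\times md}$ be the leading eigenvectors of $H_r$, multiplied by the square roots of their eigenvalues and padded with zero columns if necessary. Define $\Phi_Y$ likewise. Split the $md$ coordinates into $m$ blocks of length $d$. Let $\mathcal V$ consist of the vectors of norm at most one that are supported on one block and have entries in $\delta d^{-1/2}\mathbb Z$.

There is one type for each $(v,v')\in\mathcal V^2$. Put $x=\Phi_rv$ and $y=\Phi_Yv'$. A filter draws a standard normal vector $(g,g_1,g_2)\in\R^{n+2}$ and computes
\[
Z_1=\langle g,x\rangle+g_1(1-\|x\|^2)^{1/2},\qquad Z_2=\langle g,y\rangle+g_2(1-\|y\|^2)^{1/2}.
\]
The predictor passes if $Z_1\ge\sigma$, and the response passes if $Z_2\ge\tau\sigma$. The width is $w=\lceil1/\pi_0\rceil$, where $\pi_0$ is the probability of both events for standard normal variables with correlation $\rho_0$.

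\subsubsection{Rank filters}

These are used for scalar variables when $\kappa\to\infty$. The tuning constants are $\rho_1\in(0,\rho)$ and $u_1\in(0,1)$. Put
\begin{equation}\label{eq:par}
\ell_0=\Big\lceil\frac{\log p}{\log^3\kappa}\Big\rceil,\qquad
N=\ell_0\Big\lceil\frac{\log\kappa}{\ell_0\epsilon}\Big\rceil,\qquad
\lambda=\frac{\log(1+\rho_1)}{\log(N/\ell_0)}.
\end{equation}
Discard fewer than $N$ observations so that $N$ divides $n$. Sort each column, breaking ties by independent uniform variables, and cut it into $N$ consecutive bins of equal size. Let $P_r$ be the empirical joint law on $[N]^2$ of the bins of $X_r$ and $Y$. Its margins are uniform.

There is one type for each pair $I,I'\subseteq[N]$ with $1\le|I|=|I'|=\ell\le\ell_0$. Let $h$ be the largest integer with $(N/\ell)^{2h}\le p^{u_1}$. A filter draws $h$ subjects uniformly with replacement. A predictor passes if all of them fall in its bins indexed by $I$. The response passes if all of them fall in its bins indexed by $I'$. We take $J=2$ and $w=\lceil(N/\ell)^{(2-\lambda)h}\rceil$.

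\subsubsection{Feature screening procedure}

\begin{enumerate}
\item[(a)] Keep the first $\lceil\epsilon^{-3}\log p\rceil$ observations.
\item[(b)] Draw the filters, apply them to the predictors, and store the nonempty lists in a dictionary.
\item[(c)] When a response arrives, apply the filters to it and open the corresponding lists.
\item[(d)] Compute $\hat\rho_r$ for the candidates only, and return $\hat\M=\{r\in\mathcal C:\hat\rho_r\ge\rho/2\}$.
\end{enumerate}
Steps (a) and (b) are performed once. Running times count real arithmetic operations, with an $n\times n$ eigendecomposition charged $n^{O(1)}$.

\subsection{Theoretical Guarantees}

We use the following conditions.
\begin{enumerate}
\item[(C1)] The kernels are nonrandom, measurable and bounded by one, with separable Hilbert spaces.
\item[(C2)] For a given sequence $1\le\Lambda=p^{o(1)}$ and all square integrable $f_1,\dots,f_p$,
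\[
\Var\sum_rf_r(X_r)\le\Lambda\sum_r\Var f_r(X_r).
\]
\item[(C3)] $\epsilon\to0$ and $n\ge\epsilon^{-3}\log p$.
\item[(C4)] All $X_r$ and $Y$ are real valued, and each kernel is Gaussian, $\exp\{-\gamma(x-x')^2\}$, with its own nonrandom $\gamma>0$.
\end{enumerate}
Condition (C2) is a kernel-free counterpart of the eigenvalue of the additive covariance operator that controls the model size in Liu et al.\ (2016). It restricts only the predictors. Condition (C3) is on the scale of their error bound, $\epsilon^{-3/2}(\log p/n)^{1/2}$.

Let $\mathcal P$ be the class of all laws of $(X,Y)$ satisfying (C2). We say that the procedure \emph{achieves} $(S,T)$ if the following hold for large $p$, uniformly over $\mathcal P$. Its size and expected construction time are at most $S$. Its cost and expected time per response are at most $T$. Finally, with overwhelming probability,
\begin{equation}\label{eq:sure}
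\M_\rho\subseteq\hat\M\qquad\text{and}\qquad|\hat\M|\le\frac{16\Lambda}{\rho^2\epsilon}.
\end{equation}
A union bound then gives \eqref{eq:sure} for polynomially many responses at once. Define
\[
q(\rho,u)=\big(\sqrt{1-\rho^2}-\rho\sqrt u\big)_+^2,\qquad c(\rho,u)=\min(u,1)\log(1+\rho).
\]

We begin with a ridge that is not too small.

\begin{thm}\label{thm:1}
Suppose (C1)--(C3) hold, and fix $\eta>0$.
\begin{enumerate}
\item[(a)] If $\epsilon\log p\to\infty$, then for every $u>0$ the spectral filters can be tuned to achieve $(p^{1+u},p^{q(\rho,u)+\eta})$.
\item[(b)] If $\liminf\epsilon\log p>0$, they can be tuned to achieve $(p^{1+u},p^\eta)$ for some finite $u$.
\end{enumerate}
\end{thm}

The curve $q(\rho,u)$ is the one found by Andoni et al.\ (2017) for linear correlation. Letting $u$ and $\eta$ decrease slowly in (a) gives space $p^{1+o(1)}$ and time $p^{1-\rho^2+o(1)}$. For a smaller ridge we use ranks.

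\begin{thm}\label{thm:2}
Suppose (C1)--(C4) hold, $\epsilon\log p\to0$ and $\log(1/\epsilon)=o(\sqrt{\log p})$. For all $u,\eta>0$, the rank filters can be tuned to achieve
\[
\Big(p^{1+u},\ p^{\,1-\{c(\rho,u)-\eta\}/\log\kappa}\Big).
\]
\end{thm}

Next, we show that no list index improves on $q(\rho,u)$ or $c(\rho,u)$.

\begin{thm}\label{thm:3}
Suppose (C4) holds and $\epsilon\to0$. Let $n$ be arbitrary and fix $u,\eta>0$. Consider a list index that has size at most $p^{1+u}$, has cost at most $T$, and satisfies $\P(\M_\rho\subseteq\mathcal C)\ge1/2$, under every law with independent predictors of which at most one is active. Then for large $p$:
\begin{enumerate}
\item[(a)] $T\ge p^{q(\rho,u)-\eta}$;
\item[(b)] if $\epsilon\log p\to0$, then $T\ge\frac1{25}\,p^{\,1-\{c(\rho,u)+\eta\}/\log\kappa}$.
\end{enumerate}
\end{thm}

Part (a) is the known bound for linear correlation, extended to our larger model. To combine the results, let $T^*(u)$ be the infimum of the worst-case cost over $\mathcal P$, among list indexes that have size at most $p^{1+u}$ and satisfy $\P(\M_\rho\subseteq\mathcal C)\ge1/2$ throughout $\mathcal P$.

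\begin{cor}\label{cor}
Suppose (C1)--(C4) hold, and fix $u>0$.
\begin{enumerate}
\item[(a)] If $\epsilon\log p\to\infty$, then $T^*(u)=p^{q(\rho,u)+o(1)}$.
\item[(b)] If $\epsilon\log p\to0$ and $\log(1/\epsilon)=o(\sqrt{\log p})$, then
\[
\log\frac p{T^*(u)}\sim\min(u,1)\log(1+\rho)\,\frac{\log p}{\log\{1/(\epsilon\log p)\}}.
\]
\end{enumerate}
Moreover, there exist $u',\eta>0$ with $T^*(u')\le p^{1-\eta}$ for all large $p$ if and only if $\liminf\epsilon\log p>0$.
\end{cor}

\section{Examples}

\subsection{A pure interaction}

Take the design simulated by Liu et al.\ (2016), a centered Gaussian vector with covariances $0.8^{|r-s|}$. Expand each $f_r$ in Hermite polynomials. Terms of different degrees are uncorrelated, and those of degree $j\ge1$ have correlation matrix $(0.8^{j|r-s|})$, whose row sums are at most $9$. Thus (C2) holds with $\Lambda=9$.

Let $Y=X_1X_2$, which is uncorrelated with every predictor. The Hermite expansion shows that $\log|X_1|$ and $\log|X_2|$ are positively correlated. Hence each has correlation greater than $1/\sqrt2$ with their sum $\log|Y|$. A Gaussian kernel space is dense in $L^2$, so for fixed bandwidths both predictors belong to $\M_{1/\sqrt2}$ when $\epsilon$ is small. Take $\epsilon=(\log p)^{-1/2}$ and $n\ge(\log p)^{5/2}$. An index of size $p^{1+o(1)}$, built without knowledge of this model, finds both predictors in time $p^{1/2+o(1)}$.

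\subsection{Polynomially decaying ridge}

Assume (C2) and (C4), and let $\log p=n^a$ and $\epsilon=n^{-b}$, with $a,b>0$ and $a+3b\le1$. The full scan has the sure screening property for $\M_\rho$ throughout this range. If $b<a$, the optimal cost is $p^{q(\rho,u)+o(1)}$. If $b>a$, it is
\[
p\,\exp\Big\{-(1+o(1))\frac{c(\rho,u)\,n^a}{(b-a)\log n}\Big\}.
\]
The computational transition at $b=a$ therefore lies inside the range where screening is statistically consistent.

\section{Discussion}

The ridge parameter of KCCA is usually chosen to balance bias and variance. Our results show that it also governs whether screening can be indexed. A ridge $\epsilon$ admits transformations with about $1/\epsilon$ degrees of freedom, while a list index of polynomial size can prepare for only $O(\log p)$ of them. Beyond that point the optimal index prepares for a fraction of roughly $1/\kappa$ of the rank bins. Each subject used by a filter then costs a factor of about $\kappa$ in the number of lists opened, and reduces the false candidates by a factor $1+\rho$. This accounts for the ratio $\log(1+\rho)/\log\kappa$.

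Several limitations remain. The results are asymptotic, and we make no claim about speed at present-day values of $p$. The lower bounds are worst-case over marginal laws with the bandwidths fixed in advance, so restricted marginals or data-driven bandwidths may permit a smaller ridge. They do not cover adaptive graph search, or algebraic algorithms for large batches of responses such as that of Valiant (2015). Finally, we have not determined the exact trade-off when $\epsilon\log p$ tends to a positive constant.

\appendix
\section{Appendix}

\subsection{Some useful lemmas}

\begin{lem}\label{lem:basic}
Under (C1) and (C2), for every square integrable $g$,
\begin{equation}\label{eq:bessel}
\sum_r\Var\E\{g(Y)\mid X_r\}\le\Lambda\Var g(Y),\qquad\text{and}\qquad\sum_r\rho_r^2\le\Lambda/\epsilon.
\end{equation}
If also $\epsilon\to0$ and $n\ge\frac12\epsilon^{-3}\log p$, then $\max_r|\hat\rho_r-\rho_r|\le4\epsilon^{1/4}$ with overwhelming probability.
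\end{lem}

\begin{proof}
Put $f_r=\E(g\mid X_r)$ and $V=\sum_r\Var f_r$. Then $V=\Cov(g,\sum_rf_r)\le(\Lambda V\Var g)^{1/2}$, which is the first inequality. For an orthonormal basis $(e_j)$ of $\mathcal H_Y$,
\[
\rho_r^2\le\epsilon^{-1}\sup_{\|g\|\le1}\Var\E(g\mid X_r)\le\epsilon^{-1}\sum_j\Var\E(e_j\mid X_r).
\]
Sum over $r$ and use $\sum_j\Var e_j(Y)\le\E k_Y(Y,Y)\le1$.

The mean of $n$ independent copies of a variable in the unit ball of a Hilbert space has expected error at most $n^{-1/2}$. By McDiarmid's inequality, the error exceeds $n^{-1/2}+t$ with probability at most $e^{-nt^2/2}$. Apply this to the feature maps and their tensor products, as in Liu et al.\ (2016). Since $n\epsilon^{5/2}/\log p\to\infty$, with overwhelming probability all covariance and cross-covariance operators occurring in \eqref{eq:rho} are estimated to within $\epsilon^{5/4}$ in norm.

Put $t=\epsilon^{1/4}$. On this event each quadratic form in the denominator of \eqref{eq:rho} changes by a factor in $[1-t,1+t]$. The numerator changes by at most $t$ times the population denominator. Hence $(\rho_r-t)/(1+t)\le\hat\rho_r\le(\rho_r+t)/(1-t)$, which gives the claim once $t\le1/2$.
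\end{proof}

\begin{lem}\label{lem:filter}
Condition on the data and the tie-breaking variables. For one filter type, let $a_r$, $b$ and $c_r$ be the probabilities that predictor $r$ passes, that the response passes, and that both pass. One repetition of the product construction has expected size $\sum_r(wa_r)^J$ and expected cost $(wb)^J+\sum_r(wc_r)^J$. If $wc_r\ge1$, then $r$ is missed in all repetitions with probability at most $\exp(-2^{-J}\log^2p)$. In each repetition, the lists belonging to a column can be enumerated after $Jw$ filter evaluations.
\end{lem}

\begin{proof}
The expectations follow from independence of the levels. One repetition finds $r$ with probability $\{1-(1-c_r)^w\}^J\ge(1-e^{-1})^J\ge2^{-J}$. The lists belonging to a column are indexed by the Cartesian product of the sets of filters it passes at the $J$ levels.
\end{proof}

For a law $P$ on $[N]^2$, let $\varrho(P)$ be its maximal correlation: the supremum of $\E_Pf(i)g(j)$ over centered $f,g$ with variances at most one.

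\begin{lem}\label{lem:bins}
Under (C4), for every data set, $\hat\rho_r\le\varrho(P_r)+6(N\epsilon)^{-1/2}$.
\end{lem}

\begin{proof}
The Gaussian kernel has Fourier transform $\hat k(\omega)=(\pi/\gamma)^{1/2}e^{-\omega^2/4\gamma}$, and its norm is given by $\|f\|^2=(2\pi)^{-1}\int|\hat f|^2/\hat k$. Therefore
\[
\int|ff'|\le\Big\{\sup_\omega\hat k(\omega)\,\sup_\omega\omega^2\hat k(\omega)\Big\}^{1/2}\|f\|^2=2(\pi/e)^{1/2}\|f\|^2.
\]
For real $s,t$ we have $(s-t)^2\le2\big|s|s|-t|t|\big|$. Since $(f|f|)'=2|f|f'$, the squared oscillation of $f$ on an interval is at most $4\int|ff'|$ over that interval. The $N$ bins span intervals with disjoint interiors, so their squared oscillations sum to at most $9\|f\|^2$.

Normalize $f$ and $g$ so that both empirical quadratic forms in \eqref{eq:rho} equal one. Then $\|f\|^2,\|g\|^2\le1/\epsilon$. Replacing either function by its bin averages changes it by at most $3(N\epsilon)^{-1/2}$ in empirical $L^2$ norm and does not increase its variance. So the covariance changes by at most $6(N\epsilon)^{-1/2}$.
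\end{proof}

The next lemma produces the factor $1+\rho$ in the upper bound. Blocks of side less than $\ell_0$ are needed because the correlation may be carried by a few cells.

\begin{lem}\label{lem:block}
Let $P$ be a law on $[N]^2$ with uniform margins. Let $\ell_0<N$ divide $N$, let $\rho_1\in(0,1)$, and suppose $\lambda=\log(1+\rho_1)/\log(N/\ell_0)\le1/4$. If
\[
P(I\times I')\le(\ell/N)^{2-\lambda}\quad\text{whenever }|I|=|I'|=\ell\le\ell_0,
\]
then $\varrho(P)\le\rho_1+288(\ell_0/N)^{1/4}$.
\end{lem}

\begin{proof}
Let $U$ be the uniform law on $[N]$; norms in this proof refer to $U$. For nonempty $I,I'$, put $\ell=\min(|I|,|I'|,\ell_0)$. Averaging the hypothesis over subsets of size $\ell$ gives
\[
P(I\times I')\le U(I)U(I')(N/\ell)^\lambda\le2\{U(I)U(I')\}^{3/4}.
\]
Indeed, $(N/\ell)^\lambda=1+\rho_1$ if $\ell=\ell_0$, and otherwise $N/\ell\le1/\{U(I)U(I')\}$. Integrating over level sets, we obtain
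\begin{equation}\label{eq:layer}
\E_P|f(i)g(j)|\le2\|f\|_*\|g\|_*,\qquad\|f\|_*=\int_0^\infty U(|f|>t)^{3/4}\,dt.
\end{equation}
If $\|f\|_2\le1$ and $\|f\|_1\le s$, then $U(|f|>t)\le\min(s/t,t^{-2})$. Splitting the integral at $1/s$ gives $\|f\|_*\le6\sqrt s$.

Now let $f,g$ be centered with $\|f\|_2,\|g\|_2\le1$. Order $[N]$ by the values of $f$, cut it into consecutive groups of size $\ell_0$, and let $\bar f$ be the function of group averages. Define $\bar g$ from $g$ in the same way. We have $\|f-\bar f\|_2\le1$, so the two extreme groups contribute at most $(2\ell_0/N)^{1/2}$ to $\|f-\bar f\|_1$. On the other groups $|f|\le(N/\ell_0)^{1/2}$, so their oscillations sum to at most $2(N/\ell_0)^{1/2}$. Thus $\|f-\bar f\|_1\le4(\ell_0/N)^{1/2}$ and $\|f-\bar f\|_*\le12(\ell_0/N)^{1/4}$. The same holds for $g$. Since $\|g\|_*,\|\bar f\|_*\le6$, inequality \eqref{eq:layer} gives
\[
|\E_Pfg-\E_P\bar f\bar g|\le288(\ell_0/N)^{1/4}.
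\]

Let $\bar P$ be the joint law of the two group labels, and let $Q$ be the uniform law on pairs of labels. The hypothesis with $\ell=\ell_0$ gives $\bar P\le(1+\rho_1)Q$. Hence $P'=\{(1+\rho_1)Q-\bar P\}/\rho_1$ is a probability law with uniform margins. As $\E_Q\bar f\bar g=0$, the Cauchy--Schwarz inequality yields $\E_P\bar f\bar g=-\rho_1\E_{P'}\bar f\bar g\le\rho_1$.
\end{proof}

\begin{lem}\label{lem:flat}
Under the assumptions of Theorem \ref{thm:2}, let $\delta_p=1/\log(1/\epsilon)$. With overwhelming probability, all but at most $\Lambda N^5/\delta_p^2$ predictors satisfy
\begin{equation}\label{eq:flat}
\max_{i,j}P_r(i,j)\le(1+7\delta_p)/N^2.
\end{equation}
\end{lem}

\begin{proof}
Let $U_r$ and $V$ be the probability integral transforms of $X_r$ and $Y$, randomized at atoms by the tie-breaking variables. They are uniform on $[0,1]$ and almost surely induce the orderings used to form the bins. Put $E_i=[(i-1-\delta_p)/N,(i+\delta_p)/N]$ and $g_j(Y)=\P(V\in E_j\mid Y)$. By \eqref{eq:bessel}, at most $\Lambda N^5/\delta_p^2$ predictors have $\Var\E(g_j\mid X_r)>\delta_p^2/N^4$ for some $j$. For every other predictor and large $p$,
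\[
\P(U_r\in E_i,\ V\in E_j)\le\{(1+2\delta_p)^2+\delta_p\}/N^2\le(1+6\delta_p)/N^2.
\]
Since $N\le2\epsilon^{-1}\log(1/\epsilon)$, we have $n\delta_p^2/(N^2\log p)\to\infty$ and $N=p^{o(1)}$. By Bernstein's inequality, all the corresponding empirical frequencies are at most $(1+7\delta_p)/N^2$ with overwhelming probability. By the Dvoretzky--Kiefer--Wolfowitz inequality, with overwhelming probability the empirical distribution functions of $V$ and all $U_r$ are within $\delta_p/N$ of the uniform one. In that case the $i$th bin of each transformed column lies in $E_i$, and \eqref{eq:flat} follows.
\end{proof}

We turn to the lower bounds. For $h\ge0$, write $\Ent_\pi h=\E_\pi h\log h-\E_\pi h\log\E_\pi h$. The following lemma combines the perturbation argument of Holley and Stroock (1987) with the entropy duality of Carlen and Cordero-Erausquin (2009). The sharp constant in Theorem \ref{thm:3} relies on the loss in its exponent being linear in $k$, where a plain use of H\"older's inequality would lose an exponential factor.

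\begin{lem}\label{lem:BL}
Let $\nu$ be uniform on $\{\pm1\}^k$. Let $\pi$ be a law on $\{\pm1\}^k$ with uniform one-dimensional margins and $(1-\delta)\nu\le\pi\le(1+\delta)\nu$, where $0<\delta\le1/2$. Let $\bY^1,\dots,\bY^k$ be the columns of an $n\times k$ array with independent rows of law $\pi$. Then for all $\phi_j:\{\pm1\}^n\to[0,\infty)$,
\[
\E\prod_{j=1}^k\phi_j(\bY^j)\le\prod_{j=1}^k\|\phi_j\|_s,\qquad s=1+4k\delta,
\]
where the norms refer to the uniform law.
\end{lem}

\begin{proof}
First let $n=1$. Write $\pi=(1-\delta)\nu+\delta\pi'$, where $\pi'$ is a probability law with uniform margins and $\pi'\le2\nu$. In the formula $\Ent_\pi h=\inf_{t>0}\E_\pi\{h\log(h/t)-h+t\}$ the integrand is nonnegative. Therefore
\[
\Ent_{\pi'}h\le2\Ent_\nu h,\qquad(1-\delta)\Ent_\nu h\le\Ent_\pi h.
\]
Since all margins are uniform,
\[
h_j:=\E_\pi(h\mid y_j)=(1-\delta)\E_\nu(h\mid y_j)+\delta\E_{\pi'}(h\mid y_j).
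\]
The coordinates are independent under $\nu$, so $\sum_j\Ent\E_\nu(h\mid y_j)\le\Ent_\nu h$. By Jensen's inequality, $\Ent\E_{\pi'}(h\mid y_j)\le\Ent_{\pi'}h$. Convexity of $\Ent$ now gives
\begin{equation}\label{eq:ent}
\sum_j\Ent h_j\le(1-\delta+2k\delta)\Ent_\nu h\le s\Ent_\pi h.
\end{equation}
By continuity we may assume $\phi_j>0$. Take $h=\prod_j\phi_j(y_j)/Z$, where $Z=\E_\pi\prod_j\phi_j$. The variational formula for entropy gives $\E h_j\log\phi_j\le s^{-1}\Ent h_j+\log\|\phi_j\|_s$. With \eqref{eq:ent},
\[
\log Z=\sum_j\E h_j\log\phi_j-\Ent_\pi h\le\sum_j\log\|\phi_j\|_s.
\]
For general $n$, apply this inequality to the last row with the others fixed. Then apply the induction hypothesis to the functions $y\mapsto\|\phi_j(y,\cdot)\|_s$ on $\{\pm1\}^{n-1}$.
\end{proof}

Fix $\theta\in(0,1)$ and an integer $M\ge1$. For $\omega\in\{\pm1\}^M$, let $Q_\omega$ be the following law of a pair $((z,t),y)$. The first member $(z,t)$ is uniform on $[M]\times\{\pm1\}$, and $y\in\{\pm1\}$ has conditional probability $(1+\theta t\omega_zy)/2$. Both margins are uniform. Let
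\[
\bar Q=2^{-M}\sum_\omega Q_\omega^{\otimes n}.
\]
Every component has correlation $\theta$ between $t\omega_z$ and $y$. The next lemma shows that the mixture nevertheless gives little extra mass to any rectangle that is not extremely small.

\begin{lem}\label{lem:mix}
Let $k\ge2$ be an integer, and put
\[
s=1+4/k^2,\qquad\zeta=4\exp\Big\{-\frac M{3k^7(1+\theta)^k}\Big\}.
\]
Let $A$ and $B$ be $[0,1]$-valued functions on $([M]\times\{\pm1\})^n$ and $\{\pm1\}^n$, with uniform means $a$ and $b$. Then, for every $n$,
\[
\E_{\bar Q}(AB)\le a^{1-1/k}b^{1/s}+\zeta\,a^{1-1/k}b^{1/k}.
\]
\end{lem}

\begin{proof}
Let $F$ be the conditional expectation of $B$ given the first column, under $\bar Q$. By H\"older's inequality, $\E_{\bar Q}(AB)\le a^{1-1/k}\|F\|_k$.

To compute $\E F^k$, draw independent uniform $\omega^1,\dots,\omega^k$. From a common first column, generate conditionally independent second columns $\bY^1,\dots,\bY^k$, using $Q_{\omega^j}$ for the $j$th. Then $\E F^k=\E\prod_jB(\bY^j)$. Given $\omega^1,\dots,\omega^k$, the rows of $(\bY^1,\dots,\bY^k)$ are independent and have uniform margins. Their density with respect to the uniform law is
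\[
\frac1M\sum_{z=1}^MW_z(y),\qquad W_z(y)=\frac12\sum_{t=\pm1}\prod_{j=1}^k(1+\theta t\omega_z^jy_j).
\]
For fixed $y$, the $W_z(y)$ are independent, have mean one, and lie in $[0,(1+\theta)^k]$. By Chernoff's bound and a union bound over $y$, the density is everywhere within $k^{-3}$ of one, except with probability at most
\[
2^{k+1}\exp\Big\{-\frac M{3k^6(1+\theta)^k}\Big\}\le\zeta^k.
\]
Outside this exceptional event, Lemma \ref{lem:BL} bounds the conditional expectation of $\prod_jB(\bY^j)$ by $\|B\|_s^k\le b^{k/s}$. On it, bound the product by $B(\bY^1)$, whose conditional mean is $b$. Hence $\E F^k\le b^{k/s}+\zeta^kb$. Taking $k$th roots completes the proof.
\end{proof}

Hypercontractive inequalities are a standard source of lower bounds for hashing (Motwani et al., 2007; Andoni et al., 2017). We need a version of this argument that allows a directory and lists depending on the whole design.

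\begin{lem}\label{lem:index}
Let $\bar Q$ be a law on a product of two finite sets, with margins $\mu$ and $\nu$. Suppose that for all $[0,1]$-valued $A,B$,
\[
\E_{\bar Q}(AB)\le\sum_iK_i(\E_\mu A)^{\alpha_i}(\E_\nu B)^{\beta_i},
\]
where $K_i\ge0$, $\alpha_i,\beta_i\in(0,1)$ and $\alpha_i+\beta_i\ge1$. Let the predictor columns be independent with law $\mu$. Suppose a list index has size at most $p^{1+u}$, and has cost at most $T$ when $\bY\sim\nu$ is independent of $\bX$. If instead $R$ is uniform on $[p]$ and $\bY$ is generated from $\bX_R$ according to $\bar Q$, then
\[
\P(R\in\mathcal C)\le(2b_p/p)^{1/2}+2\sum_iK_i\,p^{\,1-\alpha_i+u(1-\beta_i)}(T/p)^{\beta_i}.
\]
\end{lem}

\begin{proof}
Put $W=(D,\xi)$, and let $h_r$ be the conditional density of $\bX_r$ given $W$, with respect to $\mu$. Because the columns are independent, their mutual informations with $W$ sum to at most $b_p\log2$. On $\{h_r>2\}$ we have $h_r\le2(h_r-1)$. Pinsker's and Jensen's inequalities therefore give $\P\{h_R(\bX_R)>2\}\le(2b_p/p)^{1/2}$.

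Given $W$, let $B_j(y)$ indicate that the response column $y$ opens list $j$, and put
\[
A_j(x)=\frac1{2p}\sum_rh_r(x)\,\mathbf 1\{h_r(x)\le2\}\,\P(r\in L_j\mid\bX_r=x,W)\in[0,1].
\]
Let $a_j=\E_\mu A_j$ and $b_j'=\E_\nu B_j$. Then $pa_j\le\E(|L_j|\mid W)$. The assumptions on size and cost imply
\[
\E\sum_ja_j\le p^u,\qquad\E\sum_jb_j'(1+pa_j)\le T.
\]
Given $(\bX,\xi,R)$, the law of $\bY$ depends only on $\bX_R$. A union bound over the lists gives
\[
\P\{R\in\mathcal C,\ h_R(\bX_R)\le2\}\le2\,\E\sum_j\E_{\bar Q}(A_jB_j).
\]
For each pair $(\alpha,\beta)=(\alpha_i,\beta_i)$, the exponent $(\alpha+\beta-1)/\beta$ lies in $[0,1]$. Hence $(pa_j)^{(\alpha+\beta-1)/\beta}\le1+pa_j$, and
\[
a_j^\alpha(b_j')^\beta\le p^{1-\alpha-\beta}a_j^{1-\beta}\{b_j'(1+pa_j)\}^\beta.
\]
H\"older's inequality over $(W,j)$ bounds the expected sum of these terms by $p^{1-\alpha-\beta}p^{u(1-\beta)}T^\beta$.
\end{proof}

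\subsection{Proof of main theorems}

Two observations apply to both upper bounds. First, on the event of Lemma \ref{lem:basic}, every $r\in\hat\M$ has $\rho_r\ge\rho/4$ for large $p$. The bound on $|\hat\M|$ in \eqref{eq:sure} then follows from \eqref{eq:bessel}. Second, for any data the conditional expected cost is at most $p^{O(1)}$. When bounding the expected cost we may therefore restrict to events of overwhelming probability.

\begin{proof}[Proof of Theorem \ref{thm:1}]
Here $1/\epsilon=O(\log p)$, so after step (a) the sample size is $p^{o(1)}$. Since $\tr H_r,\tr H_Y\le1/\epsilon$, the eigenvalues omitted from $\Phi_r$ and $\Phi_Y$ are at most $\delta^2$. Consequently
\[
\hat\rho_r-2\delta\le\|\Phi_Y^T\Phi_r\|\le\hat\rho_r.
\]
One of the $m^2$ blocks of $\Phi_Y^T\Phi_r$ has norm at least $\|\Phi_Y^T\Phi_r\|/m$. Round its leading singular vectors toward zero onto the grid. This moves each by at most $\delta$ and produces $v,v'\in\mathcal V$ with
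\[
\langle\Phi_rv,\Phi_Yv'\rangle\ge(1-2\delta)(\hat\rho_r-2\delta)/m.
\]
On the event of Lemma \ref{lem:basic}, this is at least $\rho_0$ for all $r\in\M_\rho$ and large $p$. The scores $Z_1,Z_2$ are standard normal with this inner product as their correlation. By Slepian's inequality $c_r\ge\pi_0\ge1/w$ for the type $(v,v')$. Lemma \ref{lem:filter} gives $\M_\rho\subseteq\mathcal C$ with overwhelming probability, and \eqref{eq:sure} follows.

Put $e_0=(1-2\rho_0\tau+\tau^2)/(1-\rho_0^2)$. Integrating the bivariate normal density over $[\sigma,\sigma+1]\times[\tau\sigma,\tau\sigma+1]$ shows that $w^J\le p^{e_0+o(1)}$. For every type, $a_r^J\le p^{-1}$ and $c_r^J\le b^J\le p^{-\tau^2}$.

By Lemma \ref{lem:basic}, with overwhelming probability all but $4\Lambda\epsilon^{-7/5}=p^{o(1)}$ predictors have $\hat\rho_r\le\epsilon^{1/5}$. For these predictors and every type, $\Var(Z_1+\tau Z_2)\le(1+\tau^2)(1+\epsilon^{1/5})$. Passing both tests requires $Z_1+\tau Z_2\ge(1+\tau^2)\sigma$, so $c_r^J\le p^{-1-\tau^2+o(1)}$. Lemma \ref{lem:filter} now yields
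\[
S\le|\mathcal V|^2p^{e_0+o(1)},\qquad T\le|\mathcal V|^2p^{e_0-\tau^2+o(1)}.
\]
Evaluating the filters takes a further $|\mathcal V|^2p^{e_0/J+o(1)}$ operations per column. A volume comparison gives $|\mathcal V|\le m(9/\delta)^d$, and direct calculation gives
\[
e_0-1=\frac{(\tau-\rho_0)^2}{1-\rho_0^2},\qquad e_0-\tau^2=\frac{(1-\rho_0\tau)^2}{1-\rho_0^2}.
\]

For (a), take $m=1$, so that $|\mathcal V|=p^{o(1)}$. For $0<u'<u$, choose
\[
\tau=\min\Big\{\rho_0+\sqrt{u'(1-\rho_0^2)},\ 1/\rho_0\Big\}.
\]
Then $e_0\le1+u'$ and $e_0-\tau^2=q(\rho_0,u')$. It remains to take $\delta$ small, $u'$ close to $u$, and $J$ large.

For (b), take $\delta=\rho/6$. Choose a constant $m$ large enough that $|\mathcal V|^2\le p^{\eta/2}$ for large $p$. Take $\tau=1/\rho_0$, so that $e_0=\tau^2$, and take $J>2e_0/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Choose $u_1<\min(u,1)$ and $\rho_1<\rho$ with $u_1\log(1+\rho_1)>c(\rho,u)-\eta$. By \eqref{eq:par}, for large $p$,
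\[
N\epsilon\ge\log\kappa,\qquad\kappa\le N/\ell_0\le2\kappa\log^4\kappa.
\]
Thus $\lambda\sim\log(1+\rho_1)/\log\kappa\to0$. There are at most $(eN/\ell_0)^{2\ell_0}$ filter types, and the logarithm of this number is
\[
O\Big(\frac{\log p}{\log^2\kappa}+\log\kappa\Big)=o(\lambda\log p).
\]
After step (a), the logarithms of $n$, of $N$ and of the number of repetitions are $O(\log(1/\epsilon))$. By the assumption on $\epsilon$, this is also $o(\lambda\log p)$. All these quantities are therefore $p^{o(\lambda)}$.

By Lemmas \ref{lem:basic} and \ref{lem:bins}, with overwhelming probability every $r\in\M_\rho$ has $\varrho(P_r)\ge\rho-o(1)$. For large $p$ this exceeds $\rho_1+288(\ell_0/N)^{1/4}$. Lemma \ref{lem:block} supplies a type $(I,I')$ with $P_r(I\times I')>(\ell/N)^{2-\lambda}$. For this type, $c_r=P_r(I\times I')^h\ge1/w$. Lemma \ref{lem:filter} gives \eqref{eq:sure}.

To bound size and cost, fix a type and put $Z=(N/\ell)^{2h}$. Then
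\[
p^{u_1}/N^2\le Z\le p^{u_1},\qquad a_r=b=Z^{-1/2},\qquad w\le2Z^{1-\lambda/2}.
\]
Hence $(wa_r)^2$, $(wb)^2$ and $(wc_r)^2$ are all at most $4p^{u_1}$, and $w\le2p^{u_1}$. The total size and construction time are at most $p^{1+u_1+o(1)}\le p^{1+u}$.

For a predictor satisfying \eqref{eq:flat}, we have $c_r\le(1+7\delta_p)^h/Z$. Since $2h\le\log p/\log(N/\ell_0)=O(\lambda\log p)$ and $\delta_p\to0$,
\[
(wc_r)^2\le4(1+7\delta_p)^{2h}Z^{-\lambda}\le p^{-u_1\lambda+o(\lambda)}.
\]
By Lemma \ref{lem:flat}, with overwhelming probability only $p^{o(1)}$ predictors violate \eqref{eq:flat}. Summing over predictors, types and repetitions, the cost and the expected time per response are at most
\[
p^{u_1+o(1)}+p^{1-u_1\lambda+o(\lambda)}.
\]
The second term dominates because $u_1<1$ and $\lambda\to0$. The result follows from the choice of $u_1$ and $\rho_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
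Fix $\theta\in(\rho,1)$. We first realize $Q_\omega$ as a law on $\R^2$. Place the points of each alphabet so far apart that every Gaussian Gram matrix on them is at least $I/2$. The function $(z,t)\mapsto t\omega_z$ then has an interpolant of squared norm at most $4M$, and $y\mapsto y$ has one of squared norm at most $4$. These functions have variance one and covariance $\theta$. So, whichever member of the pair is the predictor, the kernel canonical correlation under $Q_\omega$ is at least $\theta/(1+4M\epsilon)$. This is at least $\rho$ provided that
\begin{equation}\label{eq:M}
1\le M\le(\theta/\rho-1)/(4\epsilon).
\end{equation}
Let the predictors be independent and uniform on their alphabet, and generate $Y$ from $X_R$ by $Q_\omega$. For every $R$ and $\omega$ we have $R\in\M_\rho$, so $\P(R\in\mathcal C)\ge1/2$. The same holds after averaging over $R$ and $\omega$. The cost bound $T$ also applies when $Y$ is independent of $X$. Thus Lemma \ref{lem:index} is applicable.

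(a) Take $M=1$, fix $\omega=1$, and use $Q_\omega^{\otimes n}$ in Lemma \ref{lem:index}. The two columns are $\theta$-correlated uniform sign vectors. The two-function hypercontractivity theorem (O'Donnell, 2014, Chapters 9--10) states that $\E(AB)\le\|A\|_{1/\alpha}\|B\|_{1/\beta}$ when $\alpha,\beta\in(0,1)$ and $(1/\alpha-1)(1/\beta-1)=\theta^2$. For $t>0$, take $1/\alpha=1+\theta/t$ and $1/\beta=1+\theta t$. Then $\alpha+\beta\ge1$.

Let $q'=\liminf\log T/\log p$. This is nonnegative because $T\ge1/2$, and we may assume that it is finite. Lemma \ref{lem:index} gives $1-\alpha+u(1-\beta)+\beta(q'-1)\ge0$, which rearranges to
\[
(q'+\theta tu)(1+\theta/t)\ge1-\theta^2.
\]
The infimum of the left side over $t$ is $(\sqrt{q'}+\theta\sqrt u)^2$. Hence $q'\ge q(\theta,u)$. Now let $\theta\downarrow\rho$.

(b) We may assume $T\le p$. Take the largest integer $M$ allowed by \eqref{eq:M}, so that $M\asymp\kappa\log p$. For a fixed $\eta'\in(0,1)$, put
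\[
k=\Big\lfloor\frac{(1-\eta')\log\kappa}{\log(1+\theta)}\Big\rfloor.
\]
Then $k\to\infty$ and $M/\{k^7(1+\theta)^k\log p\}\to\infty$. So $\zeta$ in Lemma \ref{lem:mix} is smaller than every power of $1/p$. The term containing $\zeta$ contributes at most $2\zeta p^{1+u}=o(1)$ in Lemma \ref{lem:index}. For large $p$, the remaining term must satisfy
\begin{equation}\label{eq:last}
p^{\,1-\alpha+u(1-\beta)}(T/p)^\beta\ge1/5.
\end{equation}

First give the large alphabet to the predictors. Then \eqref{eq:last} holds with $\alpha=1-1/k$ and $\beta=1/s=1-O(k^{-2})$, and so
\[
T\ge\tfrac1{25}\,p^{\,1-(1+o(1))/k}.
\]
Next give the large alphabet to the response. The roles of $A$ and $B$ in Lemma \ref{lem:mix} are exchanged, so \eqref{eq:last} holds with $\alpha=1/s$ and $\beta=1-1/k$. This gives
\[
T\ge\tfrac1{25}\,p^{\,1-(u+o(1))/k}.
\]
Use the larger of the two bounds, with $\theta$ sufficiently close to $\rho$ and $\eta'$ sufficiently small.
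\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Independent predictors satisfy (C2), so Theorem \ref{thm:3} applies to $T^*(u)$. Part (a) follows from Theorems \ref{thm:1}(a) and \ref{thm:3}(a). Part (b) follows from Theorems \ref{thm:2} and \ref{thm:3}(b), because $\log p/\log\kappa\to\infty$ absorbs the factor $1/25$. For the last assertion, sufficiency is Theorem \ref{thm:1}(b). For necessity, apply Theorem \ref{thm:3}(b) along a subsequence on which $\epsilon\log p\to0$.
\end{proof}

\section*{References}
\begin{enumerate}
\item T. D. Ahle and J. B. T. Knudsen. Subsets and supermajorities: optimal hashing-based set similarity search. \emph{FOCS}, 2020.
\item A. Andoni, T. Laarhoven, I. Razenshteyn and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. \emph{SODA}, 2017.
\item A. Andoni and I. Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. \emph{SoCG}, 2016.
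\item F. R. Bach and M. I. Jordan. Kernel independent component analysis. \emph{Journal of Machine Learning Research}, 3, 2002.
\item K. Balasubramanian, B. Sriperumbudur and G. Lebanon. Ultrahigh dimensional feature screening via RKHS embeddings. \emph{AISTATS}, 2013.
\item A. Becker, L. Ducas, N. Gama and T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. \emph{SODA}, 2016.
\item E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geometric and Functional Analysis}, 19, 2009.
\item C. Cheng, R. Li and Y. Ke. Model-free and distributionally robust feature screening with false discovery control for high-dimensional heterogeneous data. arXiv:2609.23635, 2026.
\item T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. \emph{SODA}, 2017.
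\item T. Christiani and R. Pagh. Set similarity search beyond MinHash. \emph{STOC}, 2017.
\item M. Dubiner. Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. \emph{IEEE Transactions on Information Theory}, 56, 2010.
\item J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. \emph{Journal of the Royal Statistical Society, Series B}, 70, 2008.
\item K. Fukumizu, F. R. Bach and A. Gretton. Statistical consistency of kernel canonical correlation analysis. \emph{Journal of Machine Learning Research}, 8, 2007.
\item R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{Journal of Statistical Physics}, 46, 1987.
\item P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. \emph{STOC}, 1998.
\item R. Li, W. Zhong and L. Zhu. Feature screening via distance correlation learning. \emph{Journal of the American Statistical Association}, 107, 2012.
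\item T. Liu, K.-Y. Lee and H. Zhao. Ultrahigh dimensional feature selection via kernel canonical correlation analysis. arXiv preprint, 2016.
\item R. Motwani, A. Naor and R. Panigrahy. Lower bounds on locality sensitive hashing. \emph{SIAM Journal on Discrete Mathematics}, 21, 2007.
\item R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\item H. Park, Z. Ye and S. Chen. A fast screening approach for high-dimensional outcomes and high-dimensional predictors. arXiv:2606.03018, 2026.
\item G.-A. Thanei, N. Meinshausen and R. D. Shah. The xyz algorithm for fast interaction search in high-dimensional data. \emph{Journal of Machine Learning Research}, 19, 2018.
\item G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{Journal of the ACM}, 62, 2015.
\end{enumerate}

\end{document}
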